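# Sharp Dimension Limits for Gaussian Approximation over Euclidean Balls in Generalized Linear Models with Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear model (GLM) with $d=o(n^{1/2})$ covariates, Choudhury and Das (2026a) approximate the law of the maximum likelihood estimator, uniformly over Euclidean balls, by the Gaussian law with inverse Fisher information as covariance. We determine how large $d$ can be when any estimator may be used. We treat canonical links and bounded responses with nonzero fourth cumulant at the origin, as in logistic regression. The design is fixed and well conditioned, its rows have norm $O(\sqrt d)$, and $1\ll d\ll n$. The approximation must hold uniformly over the unit ball of regression vectors.

We show that a suitable estimator exists if and only if the third cumulant tensor of the normalized score has squared Hilbert–Schmidt norm $o(\sqrt d)$, uniformly on that ball. For every such design this forces $d=o(n^{4/5})$, and the error of every estimator tends to one when $d/n^{4/5}\to\infty$. For random sign designs, $d=o(n^{4/5})$ is also sufficient. Whenever the approximation is attainable, it is attained by Firth's penalized likelihood with one additional explicit term, and a multiplier bootstrap for this estimator is valid.

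## 1. Introduction

Generalized linear models are a standard tool for binary and proportion data, and joint inference on their coefficients usually rests on a Gaussian approximation. Let $x_1,\dots,x_n\in\mathbb R^d$ be non-random. Let $y_1,\dots,y_n$ be independent, with $y_i$ having density
$$\exp\{y\,x_i^\top\beta-b(x_i^\top\beta)\},\qquad b(t)=\log\int e^{ty}\,\nu(dy),$$
with respect to a fixed probability measure $\nu$ on $[0,1]$. Logistic regression is the case where $\nu$ is uniform on $\{0,1\}$. The normalized score and its covariance are
$$W_n(\beta)=n^{-1/2}\sum_i\{y_i-b'(x_i^\top\beta)\}x_i,\qquad S_n(\beta)=n^{-1}\sum_i b''(x_i^\top\beta)x_ix_i^\top .$$

Let $\mathcal B$ be the class of closed Euclidean balls with arbitrary centres, and let $G_\beta\sim N(0,S_n(\beta)^{-1})$. For a possibly randomized estimator $\check\beta_n$, put
$$\Delta_n(\check\beta_n)=\sup_{\|\beta\|\le1}\ \sup_{B\in\mathcal B}\Big|\mathbf P_\beta\big[n^{1/2}(\check\beta_n-\beta)\in B\big]-\mathbf P[G_\beta\in B]\Big|. \tag{1.1}$$

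The inner supremum is the error studied in Theorem 2.2 of Choudhury and Das (2026a), which treats the maximum likelihood estimator (MLE) under $d=o(n^{1/2})$. Their bootstrap results for $d<n$ pass through the same vector $G_\beta$.

The MLE is obstructed at $n^{1/2}$ by its bias, and bias can be corrected repeatedly. One might therefore expect better estimators to reach $d=n^{1-\varepsilon}$ for every $\varepsilon>0$. We show that they cannot.

### 1.1. Our Contributions

All results assume conditions (C.1)–(C.3) of Section 2.1. The deciding quantity is
$$\Gamma_n=\sup_{\|\beta\|\le1}\ n^{-3}\sum_{i,j}b'''(x_i^\top\beta)\,b'''(x_j^\top\beta)\,(x_i^\top x_j)^3, \tag{1.2}$$
the largest squared Hilbert–Schmidt norm of the third cumulant tensor of $W_n(\beta)$. We prove that
$$\inf_{\check\beta_n}\Delta_n(\check\beta_n)\to0\quad\Longleftrightarrow\quad\Gamma_n=o(d^{1/2}). \tag{1.3}$$

We also show that $d^3/n^2\lesssim1+\Gamma_n\lesssim1+d^2/n$ for every design satisfying the conditions. Random sign designs have the smallest possible order. Table 1 lists the resulting growth rates, none of which involves a logarithmic factor.

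**Table 1.** Conditions for $\Delta_n\to0$ under (C.1)–(C.3).

| Estimator | Design | Growth rate | Status |
|---|---|---|---|
| MLE | any | $d=o(n^{1/2})$ | sufficient |
| Estimator (2.1) | any | $d=o(n^{2/3})$ | sufficient |
| Estimator (2.1) | random signs | $d=o(n^{4/5})$ | sufficient |
| Any estimator | any | $d=o(n^{4/5})$ | necessary |

Under (1.3) we also construct a bootstrap whose confidence balls have asymptotically exact coverage.

### 1.2. Techniques Used

Write an arbitrary estimator in Bahadur form,
$$n^{1/2}(\check\beta_n-\beta)=S_n^{-1}W_n+R. \tag{1.4}$$

**The lower bound.** The usual argument deduces Gaussian approximation from smallness of $R$. We prove a converse. Under a Gaussian prior on $\beta$, the condition $\Delta_n\to0$ forces $\|R\|^2=o_p(d^{1/2})$. For each $\beta$ the proof uses balls with one well chosen centre, and it needs no moments of the estimator.

On the other hand, the estimator does not depend on $\beta$, so the derivative of $R$ in $\beta$ is the same for every estimator. Integration by parts then shows that $\|R\|^2$ is at least of order $\Gamma_n$ when $\Gamma_n\to\infty$.

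Finally, the derivative of the third cumulant tensor is the fourth. Near $\beta=0$ the coefficients of the latter all have the same sign and cannot cancel. This gives the bound $d^3/n^2$.

**The upper bound.** When $d\gg n^{2/3}$, the preceding argument shows that no estimator has a uniformly negligible remainder. We therefore expand $R$ explicitly as a cubic polynomial in the score. We show that it is negligible in each fixed direction, and that $\|R\|^2$ and $\langle R,S_n^{-1}W_n\rangle$ are $o_p(d^{1/2})$. This suffices for balls.

### 1.3. Related Literature

Portnoy (1988) identified the role of $d^2/n$ for the MLE in exponential families. Mammen (1989) treated contrasts of robust regression estimators, and their bootstrap, up to about $n^{2/3}$. Lin, Su, Mou, Ding and Wainwright (2024) reach $n^{2/3}$, up to logarithms, for jackknifed scalar functionals of Z-estimators, including GLMs. Koltchinskii (2022) studies higher order bias reduction for smooth scalar functionals. Sur and Candès (2019) describe the logistic MLE for Gaussian designs with $d$ proportional to $n$, where the classical Gaussian limit no longer applies.

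For sums of independent vectors, Fang and Koike (2024) give the rate $d/\sqrt n$ over balls, up to a logarithm. Choudhury and Das (2026b) show that $d=o(n^{1/2})$ is necessary if only coordinatewise fourth moments are bounded. Ling (2026) and Zhilova (2026) remove the factor $d^{1/4}$ from the bounds over convex sets. Naumov, Samsonov, Spokoiny and Ulyanov (2026) obtain sharp bounds for centred balls. They deduce validity of likelihood ratio confidence sets in logistic regression with Gaussian covariates for $d=o(n^{2/3})$; see also Chardon, Pathak and Zhivotovskiy (2026).

These results concern particular statistics or scalar targets. We know of no earlier lower bound for (1.1) over all estimators, and of no earlier appearance of $n^{4/5}$ in this problem.

Several ideas used below are classical.

- A squared third cumulant appears in the second order variance bound of Bhattacharyya (1946) and in the theory of second order efficiency (Efron, 1975).
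- Integration by parts against a prior is the method of van Trees (see Gill and Levit, 1995).
- Lemma A.5 is a high dimensional analogue of Hájek's (1972) theorem that efficient estimators are asymptotically linear.
- The first penalty in our estimator is that of Firth (1993). The second has the form of the kurtosis term in Laplace expansions (Shun and McCullagh, 1995).

### 1.4. Organization of the Paper

Section 2 contains the conditions and the main theorems. Section 3 computes the threshold for a family of designs. The lower bound is proved in Appendix A and the remaining results in Appendix B.

## 2. Inference in GLM beyond $d=o(n^{1/2})$

### 2.1. Regularity Conditions

We assume throughout that $d\to\infty$ and $d=o(n)$, and that the following hold with a constant $K$.

- **(C.1)** The link is canonical, $\nu$ is supported in $[0,1]$, and $b^{(4)}(0)\ne0$.
- **(C.2)** $\max_i\|x_i\|^2\le Kd$ and $\lambda_{\max}(n^{-1}\sum_ix_ix_i^\top)\le K$.
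- **(C.3)** $\lambda_{\min}(S_n(\beta))\ge1/K$ whenever $\|\beta\|\le2$.

Under (C.1), every derivative of $b$ is bounded and $0<b''\le1/4$. Logistic regression has $b^{(4)}(0)=-1/8$. The first part of (C.2) holds for bounded covariates. The radius $1$ in (1.1) is only a normalization, since the design can be rescaled. Some uniformity in $\beta$ is indispensable, since at a known $\beta$ one could simply report $\beta+n^{-1/2}G_\beta$.

We do not impose condition (A.5) of Choudhury and Das (2026a). Taking both of its unit vectors equal to $x_j/\|x_j\|$ gives $\|x_j\|^{16}=O(n)$. Together with (C.3), this would force $d=O(n^{1/8})$.

### 2.2. Gaussian Approximations

**Theorem 2.1.** *Assume (C.1)–(C.3).*

*(a) There is a constant $C$, depending only on $K$ and $\nu$, such that for large $n$*
$$d^3/n^2\le C(1+\Gamma_n)\qquad\text{and}\qquad\Gamma_n\le Cd^2/n .$$

*(b) If $\Delta_n(\check\beta_n)\to0$ for some sequence of estimators, then $\Gamma_n=o(d^{1/2})$. In particular, $d=o(n^{4/5})$.*

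*(c) If $\Gamma_n/d^{1/2}\to\infty$, then $\inf_{\check\beta_n}\Delta_n(\check\beta_n)\to1$. In particular, this holds when $d/n^{4/5}\to\infty$.*

The proof is in Section A.2. To state the converse, let $P_{ii}(\beta)=n^{-1}x_i^\top S_n(\beta)^{-1}x_i$ and define
$$\tilde\beta_n=\operatorname*{argmax}_{\|\beta\|\le2}\Big[\sum_i\{y_ix_i^\top\beta-b(x_i^\top\beta)\}+\frac12\log\det S_n(\beta)-\frac18\sum_ib^{(4)}(x_i^\top\beta)P_{ii}(\beta)^2\Big]. \tag{2.1}$$
For large $n$ the objective is strongly concave on this ball (Lemma B.1).

**Theorem 2.2.** *Assume (C.1)–(C.3) and $\Gamma_n=o(d^{1/2})$. Then $\Delta_n(\tilde\beta_n)\to0$.*

The proof is in Section B.2. Together, the two theorems give (1.3): if any estimator admits the approximation, then $\tilde\beta_n$ does.

**Remark 2.1.** The conclusion of Theorem 2.2 also holds for the MLE if $d=o(n^{1/2})$. It holds for Firth's estimator, meaning (2.1) without its last term, if $\Gamma_n=o(d^{1/2})$ and $d=o(n^{3/4})$. Both claims are verified in Section B.2.

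**Remark 2.2.** Balls are convex, so Theorem 2.1 also limits approximation over all convex sets. We do not claim that $n^{4/5}$ is attainable for that larger class. The theorem concerns the efficient law $N(0,S_n^{-1})$, and it does not exclude approximations with inflated covariance.

### 2.3. Bootstrap Approximation

The law of $G_\beta$ is unknown, and to approximate it over balls one must estimate $\operatorname{tr}S_n^{-1}$ to within $o(d^{1/2})$. We therefore correct the fitted variances:
$$\hat w_i=b''(x_i^\top\tilde\beta_n)-\tfrac12b^{(4)}(x_i^\top\tilde\beta_n)P_{ii}(\tilde\beta_n),\qquad \hat S=n^{-1}\sum_i\hat w_ix_ix_i^\top .$$
These weights are positive for large $n$, because $|b^{(4)}|\le b''$ and $P_{ii}=O(d/n)$.

Let $e_1^*,\dots,e_n^*$ be iid and independent of the data, from a fixed law with mean $0$, variance $1$ and finite fourth moment. The standardized perturbation weights of Choudhury and Das (2026a) are one choice. Following the least squares form of their Pearson residual bootstrap, set
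$$Z^*=\hat S^{-1}n^{-1/2}\sum_i\hat w_i^{1/2}x_ie_i^* .$$
Write $\mathbf P_*$ for probability given the data.

**Theorem 2.3.** *Assume (C.1)–(C.3) and $\Gamma_n=o(d^{1/2})$. Then, uniformly in $\|\beta\|\le1$,*
$$\sup_{B\in\mathcal B}\Big|\mathbf P_*[Z^*\in B]-\mathbf P_\beta\big[n^{1/2}(\tilde\beta_n-\beta)\in B\big]\Big|=o_p(1).$$
*For fixed $\alpha\in(0,1)$, let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\|Z^*\|$. Then $\mathbf P_\beta[n^{1/2}\|\tilde\beta_n-\beta\|\le\hat q]\to1-\alpha$, uniformly in $\|\beta\|\le1$.*

## 3. Examples

**Proposition 3.1.** *Assume (C.1). Let $n=mn_0$ with $d\to\infty$ and $d=o(n_0)$. Draw $n_0$ independent uniform vectors from $\{-1,1\}^d$, and use each of them as a covariate vector $m$ times. With probability tending to one, the design satisfies (C.2), (C.3) and*
$$c\,\frac{md^3}{n^2}-1\ \le\ \Gamma_n\ \le\ C\,\frac{md^3}{n^2}+\frac d{\sqrt n},$$
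*where the positive constants $K,c,C$ depend only on $\nu$.*

Since $d/\sqrt n=o(d^{1/2})$, these designs admit the approximation exactly when $md^{5/2}=o(n^2)$. For $m=1$ this reads $d=o(n^{4/5})$, so the limit in Theorem 2.1 is attained. For $m\asymp n^s$ with $0\le s<1/3$, the critical dimension is $n^{(4-2s)/5}$. Hence every exponent in $(2/3,4/5]$ is the exact threshold for some sequence of designs.

## Appendix A. Lower Bound: Proofs of Requisite Lemmas and Main Results

**Notation.** For any array, $\|\cdot\|$ is the root of the sum of squares of its entries. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_{L^q}$ for moments. Implicit constants depend only on $K$, $\nu$ and the fixed orders $k,q$. Throughout, $n$ is large.

Put $h=d/n$ and $u_i=x_i/\sqrt n$, and let $U$ have rows $u_i^\top$. Put $\theta=\sqrt n\beta$, $\eta=U\theta$ and $\Theta=\{\|\theta\|\le\sqrt n\}$. The following quantities depend on $\theta$:
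$$b_{k,i}=b^{(k)}(\eta_i),\qquad \epsilon_i=y_i-b_{1,i},\qquad W=U^\top\epsilon,\qquad T_k=\sum_ib_{k,i}u_i^{\otimes k},$$
$$S=T_2,\qquad T=T_3,\qquad \Sigma=S^{-1},\qquad Z=\Sigma W,\qquad M=T[Z],$$
$$p_i=\Sigma u_i,\qquad P_{ij}=u_i^\top p_j,\qquad \xi_i=u_i^\top Z=\sum_jP_{ij}\epsilon_j .$$

Brackets denote contraction. Thus $T[v]$ is a symmetric matrix for a vector $v$, and $T[N]$ is a vector for a matrix $N$. The tensor $T\circ N$ is defined by $(T\circ N)[v]=T[Nv]$.

We have $\nabla_\theta W=-S$, $\nabla_\theta T_k=T_{k+1}$ and $\Gamma_n=\max_\Theta\|T\|^2$. Finally, let
$$\Phi=\sum_{i,j}(u_i^\top u_j)^4 .$$

By (C.2) and (C.3), on $2\Theta$ the eigenvalues of $\Sigma$ are bounded above and away from zero, and
$$\|p_i\|^2\lesssim h,\qquad \Big\|\sum_ip_ip_i^\top\Big\|_{\rm op}\lesssim1,\qquad |P_{ij}|\lesssim h,\qquad\sum_jP_{ij}^2\lesssim h .$$

### A.1. Lemmas Corresponding to Theorem 2.1

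**Lemma A.1.** *For $k\ge1$ and $w\in\mathbb R^n$,*
$$\Big\|\sum_iw_iu_i^{\otimes k}\Big\|\lesssim h^{(k-1)/2}\|w\| .$$
*Consequently,*
$$\|T_{k+1}[v]\|\lesssim h^{(k-1)/2}\|v\|,\qquad\|T[N]\|\lesssim\sqrt h\|N\|,\qquad\|T\circ N\|\lesssim\min\{\sqrt h\|N\|,\ \|N\|_{\rm op}\|T\|\}.$$
*Moreover $\Phi\gtrsim dh^3$, and $\sum_{i,j}P_{ij}^4\lesssim\Phi$ on $2\Theta$.*

*Proof.* The case $k=1$ follows from (C.2). For $k\ge2$, the Gram matrix $((u_i^\top u_j)^k)$ has absolute row sums at most $(Kh)^{k-2}\|Uu_i\|^2\lesssim h^{k-1}$. This proves the first inequality.

Taking $w_i=b_{k+1,i}u_i^\top v$ bounds $T_{k+1}[v]$. The map $N\mapsto T[N]$ is the adjoint of $v\mapsto T[v]$, and $T\circ N$ is the composition of the latter map with $N$. This gives the other two bounds.

Since $\sum_i\|u_i\|^2\ge\operatorname{tr}S\ge d/K$, Jensen's inequality gives $\Phi\ge\sum_i\|u_i\|^8\gtrsim nh^4=dh^3$. The last claim follows from $\Phi=\|\sum_iu_i^{\otimes4}\|^2$ and $\sum_{i,j}P_{ij}^4=\|\sum_i(\Sigma^{1/2}u_i)^{\otimes4}\|^2$. ∎

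**Lemma A.2.** *Fix $\theta\in\Theta$ and $q\ge2$. For every polynomial $f$ on $\mathbb R^d$ of degree at most $4$,*
$$\|f(Z)-\mathbf Ef(Z)\|_{L^q}\lesssim\sum_{k=1}^4\|\mathbf E\nabla^kf(Z)\| .$$

*Proof.* For a vector with independent, uniformly sub-Gaussian coordinates, this inequality follows from Theorem 1.4 of Adamczak and Wolff (2015), since each tensor norm in that theorem is at most the Hilbert–Schmidt norm. Apply it to $\epsilon$, and use $Z=\Sigma U^\top\epsilon$ with $\|\Sigma U^\top\|_{\rm op}\lesssim1$. ∎

Call a prior $\pi=N(\theta_0,\tau^2I)$ *interior* if $\tau\ge1$ and $\{\|\theta-\theta_0\|\le2\tau\sqrt d\}\subset\Theta$. For such a prior, let $\Theta_0=\{\|\theta-\theta_0\|^2<2\tau^2d\}$. By Chebyshev's inequality, $\pi(\Theta_0)\ge1-2/d$.

**Lemma A.3.** *(i) We have $dh^2\lesssim\Phi/h\lesssim1+\Gamma_n$.*

*(ii) If $\Gamma_n\to\infty$, there are interior priors and a constant $c>0$ such that $\pi(\|T\|^2\ge c\Gamma_n)\to1$.*

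*Proof.* (i) The first inequality is in Lemma A.1. For the second, take $\theta_0=0$ and $\tau=sh^{-1/2}$ with a constant $0<s\le1/2$. This prior is interior.

Each $\eta_i$ is centred Gaussian with variance at most $Ks^2$. Choose $s$ so small that every $\mathbf E_\pi b_{4,i}$ lies within $|b^{(4)}(0)|/2$ of $b^{(4)}(0)$. Bessel's inequality for the coordinates of $\theta/\tau$, followed by Gaussian integration by parts, gives
$$\mathbf E_\pi\|T\|^2\ge\tau^2\|\mathbf E_\pi T_4\|^2=\tau^2\sum_{i,j}(\mathbf E_\pi b_{4,i})(\mathbf E_\pi b_{4,j})(u_i^\top u_j)^4\gtrsim\Phi/h .$$

By Lemma A.1, the map $\theta\mapsto T$ is $Ch$-Lipschitz on $\mathbb R^d$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}_\pi\|T\|\lesssim\tau^2h^2\le h$. So, with prior probability tending to one,
$$\theta\in\Theta\qquad\text{and}\qquad\|T\|\ge c\sqrt{\Phi/h}-1. \tag{A.1}$$
This proves (i).

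(ii) Let $C_1$ be a large constant. If $\Gamma_n\le C_1dh^2$, the same prior works by (A.1).

Otherwise, let $\theta^*$ maximize $\|T\|$ on $\Theta$, and take $\theta_0=(1-2\sqrt h)\theta^*$ and $\tau=1$. This prior is interior, and $\|\theta-\theta^*\|\le4\sqrt d$ on $\Theta_0$. Hence on $\Theta_0$ we have $\|T\|\ge\sqrt{\Gamma_n}-Ch\sqrt d\ge\sqrt{\Gamma_n}/2$. ∎

In the next three lemmas $\pi$ is interior, and $\mathbf P$ and $\mathbf E$ refer to the joint law of $\theta\sim\pi$ and the data. Any auxiliary randomization is counted as part of the data. All derivatives are taken in $\theta$, with the data held fixed.

Put $g=-(\theta-\theta_0)/\tau^2$. For a vector field $F$, define
$$\mathcal DF=\operatorname{div}F+\langle F,W+g\rangle .$$

**Lemma A.4.** *Let $F$ be smooth in $\theta$, supported in $\Theta$, and bounded together with its first two derivatives. Then $\mathbf E\,\mathcal DF=0$ and $\mathbf E(\mathcal DF)^2\lesssim\mathbf E\|\nabla F\|^2+\mathbf E\|F\|^2$.*

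*Proof.* The posterior density $p$ satisfies $\nabla\log p=W+g$. Thus $\mathcal DF=\operatorname{div}(Fp)/p$, which has mean zero. Also $-\nabla^2\log p=S+\tau^{-2}I$. Two integrations by parts give the Bochner identity
$$\mathbf E(\mathcal DF)^2=-\mathbf E\langle F,\nabla\mathcal DF\rangle=\mathbf E\big[\operatorname{tr}\{(\nabla F)^2\}+F^\top(S+\tau^{-2}I)F\big].$$
The bound follows. ∎

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\omega=\chi(\|\theta-\theta_0\|^2/(2\tau^2d))$. Then $\omega$ is supported in $\Theta$, equals $1$ on $\Theta_0$, and satisfies $\|\nabla\omega\|\lesssim d^{-1/2}$.

For an arbitrary estimator, write $e=\sqrt n\check\beta_n-\theta$, $R=e-Z$ and $\Delta_n=\Delta_n(\check\beta_n)$.

**Lemma A.5.** *(i) For each fixed $\lambda\ge1$,*
$$\mathbf P(\|R\|^2\le2\lambda\sqrt d)\ge1-\Delta_n-C\lambda^{-2}-o(1).$$
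*(ii) If $\Delta_n\to0$, then $\|R\|^2=o_p(\sqrt d)$.*

*Proof.* Let $a=\Sigma g-\Sigma T[\Sigma]$. This vector depends only on $\theta$, and $\|a\|\lesssim\sqrt d$ on $\Theta_0$ by Lemma A.1. Define
$$X=d^{-1/2}\big(\|e+a\|^2-\|a\|^2-\operatorname{tr}\Sigma\big).$$
Choose a constant $C_0$ such that $\theta\in\Theta_0$ and $X\le\sqrt d$ together imply $\|e\|^2<C_0d$. Set
$$F=\omega\,\chi\big(\|e\|^2/(C_0d)\big)\,\Sigma e .$$

We have $\nabla(\Sigma e)=-\Sigma-\Sigma T[\Sigma e]$, so $\|F\|+\|\nabla F\|\lesssim\sqrt d$. By Lemmas A.2 and A.4, the variable
$$Y=d^{-1/2}\big\{\mathbf 1_{\Theta_0}(\|Z\|^2-\operatorname{tr}\Sigma)-2\mathcal DF\big\}$$
satisfies $\mathbf EY=0$ and $\mathbf EY^2\lesssim1$.

On the event $\{\theta\in\Theta_0,\ X\le\sqrt d\}$ both cutoffs are locally equal to one, so $\mathcal DF=-\operatorname{tr}\Sigma+\langle e,Z+a\rangle$. Substituting gives, on this event, the exact identity
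$$\|R\|^2=\sqrt d\,(X+Y). \tag{A.2}$$

Now condition on $\theta\in\Theta_0$. The nonempty sublevel sets of $X$ are balls in $e$. Hence the law of $X$ is within Kolmogorov distance $\Delta_n$ of the law obtained by replacing $e$ with an $N(0,\Sigma)$ vector. That law has mean zero and variance
$$(2\operatorname{tr}\Sigma^2+4a^\top\Sigma a)/d\lesssim1 .$$
Part (i) now follows from (A.2) and Chebyshev's inequality.

For (ii), let $\mathcal E=\{\theta\in\Theta_0,\ -\lambda<X\le\lambda\}$. Then $\mathbf P(\mathcal E^c)\le C\lambda^{-2}+o(1)$. The function $t\mathbf 1_{(-\lambda,\lambda]}(t)$ has total variation $4\lambda$, so
$$\mathbf E[X\mathbf 1_{\mathcal E}]\le C/\lambda+4\lambda\Delta_n .$$
By the Cauchy–Schwarz inequality,
$$\mathbf E[Y\mathbf 1_{\mathcal E}]=-\mathbf E[Y\mathbf 1_{\mathcal E^c}]\le C/\lambda+o(1).$$
Thus (A.2) gives $\limsup_n\mathbf E[d^{-1/2}\|R\|^2\mathbf 1_{\mathcal E}]\le C/\lambda$. Apply Markov's inequality and let $\lambda\to\infty$. ∎

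**Lemma A.6.** *Suppose that $\Gamma_n\to\infty$, and take the prior of Lemma A.3(ii). For every fixed $t>0$, uniformly over estimators,*
$$\mathbf P(\|R\|^2\le t\Gamma_n)\le C\sqrt t+o(1).$$

*Proof.* Differentiating $Z=\Sigma W$ gives $\nabla Z=-I-\Sigma M$. Hence, for every estimator,
$$\nabla R=\Sigma M .$$

On $\Theta$ we have $\mathbf E_\theta\|M\|^2\asymp\|T\|^2$. Since $\nabla M=T_4[Z]+T\circ\nabla Z$, Lemma A.1 gives
$$\|\nabla M\|\lesssim h\|Z\|+\|T\|+\sqrt h\|M\| .$$
Let $V$ be the vector obtained by applying $\mathcal D$ to each column of $\omega M$. Lemmas A.4 and A.3(i) yield
$$\mathbf E\|V\|^2\lesssim dh^2+\Gamma_n\lesssim\Gamma_n .$$

Put $r^2=t\Gamma_n$ and $F=\chi(\|R\|^2/r^2)\,\omega MR$. With $\chi$ and $\chi'$ evaluated at $\|R\|^2/r^2$, the product rule gives
$$\mathcal DF=\chi\omega\operatorname{tr}(\Sigma M^2)+\chi\langle R,V\rangle+2r^{-2}\chi'\omega\,R^\top\Sigma M^2R .$$

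The first term is at least $c\chi\omega\|M\|^2$. The second is at most $2r\|V\|$ in absolute value. The third is $O(\omega\|M\|_{\rm op}^2)$.

Moreover $\|M\|_{\rm op}\lesssim\max_i|\xi_i|$, and Hoeffding's inequality gives $\mathbf E_\theta\max_i\xi_i^2\lesssim h\log n$ on $\Theta$. Since $\mathbf E\,\mathcal DF=0$, we obtain
$$\mathbf E[\chi\omega\|M\|^2]\lesssim\sqrt t\,\Gamma_n+h\log n. \tag{A.3}$$
Here $h\log n=o(\Gamma_n)$. This is clear when $h\le1/\log n$, and otherwise $\Gamma_n\gtrsim dh^2\ge n/\log^3n$.

Finally, $\|M\|^2=Z^\top NZ$ for a matrix $N\succeq0$ with $\operatorname{tr}N=\|T\|^2$ and $\|N\|_{\rm op}\lesssim h$. By Lemma A.2, $\operatorname{Var}_\theta\|M\|^2\lesssim h\|T\|^2$ on $\Theta$. Together with Lemma A.3(ii), this shows that $\omega\|M\|^2\ge c\Gamma_n$ with probability tending to one. The claim follows from (A.3). ∎

### A.2. Proof of Theorem 2.1

The first bound in (a) is Lemma A.3(i). The second is $\|T\|^2\lesssim nh^2$, from Lemma A.1.

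For (b), suppose that $\Delta_n\to0$ and that $\Gamma_n\ge c\sqrt d$ along a subsequence. Take the prior of Lemma A.3(ii) along this subsequence. Lemma A.5(ii) gives $\mathbf P(\|R\|^2\le t\Gamma_n)\to1$ for every $t>0$. For small $t$ this contradicts Lemma A.6. Hence $\Gamma_n=o(\sqrt d)$, and (a) then gives $d^{5/2}=o(n^2)$.

For (c), take any sequence of estimators and fix $\lambda$ and $t$. Eventually $2\lambda\sqrt d\le t\Gamma_n$, so Lemmas A.5(i) and A.6 give
$$1-\Delta_n\le C\lambda^{-2}+C\sqrt t+o(1).$$
Let $\lambda\to\infty$ and $t\to0$. The last assertion of (c) follows from (a). ∎

## Appendix B. Upper Bound: Proofs of Requisite Lemmas and Main Results

Until the proof of Proposition 3.1, assume $\Gamma_n=o(\sqrt d)$. Put $\gamma^2=\Gamma_n+\Phi/h$. By Lemma A.3(i),
$$nh^3=dh^2\lesssim\gamma^2=o(\sqrt d).$$
It follows that $h^2\sqrt d\to0$ and $h\gamma\to0$. On $\Theta$ we also have
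$$\|T\|\le\gamma,\qquad\|T_4\|^2\lesssim\Phi\le h\gamma^2,\qquad\|T_5\|^2\lesssim h\Phi\le h^2\gamma^2. \tag{B.1}$$

We work under an arbitrary deterministic sequence $\theta\in\Theta$, which makes all conclusions uniform on $\Theta$. Write $\tilde\theta=\sqrt n\tilde\beta_n$.

### B.1. Lemmas Corresponding to Theorems 2.2 and 2.3

Regard $S$, $P_{ij}$ and the two penalties
$$J_1=\tfrac12\log\det S,\qquad J_2=-\tfrac18\sum_ib_{4,i}P_{ii}^2$$
as functions of $\eta\in\mathbb R^n$. Since $\partial P_{jj}/\partial\eta_i=-b_{3,i}P_{ij}^2$, we have
$$\partial_iJ_1=\tfrac12b_{3,i}P_{ii},\qquad\partial_iJ_2=-\tfrac18b_{5,i}P_{ii}^2+\tfrac14b_{3,i}\mu_i, \tag{B.2}$$
where $\mu_i=\sum_jb_{4,j}P_{ij}^2P_{jj}=O(h^2)$. Let $L(\theta)$ denote the objective in (2.1).

**Lemma B.1.** *On $U(2\Theta)$, the maps $(P_{ii})_{i\le n}$, $\nabla J_1$ and $\nabla J_2$ are Lipschitz in $\eta$, with constants $O(h)$, $O(h)$ and $O(h^2)$ respectively. The function $L$ is strongly concave on $2\Theta$, and*
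$$\|\tilde\theta-\theta'\|\lesssim\|\nabla L(\theta')\|\qquad\text{for all }\theta'\in2\Theta .$$

*Proof.* The Jacobian $(-b_{3,j}P_{ij}^2)$ of the first map has absolute row and column sums $O(h)$.

Along a direction in $\mathbb R^n$ with sup norm at most one, the derivatives of $S$ and $\Sigma$ have bounded operator norm. Apply the product rule to (B.2), using
$$P_{ii}=u_i^\top\Sigma u_i,\qquad\mu_i=u_i^\top\Sigma U^\top\operatorname{diag}(b_{4,j}P_{jj})U\Sigma u_i .$$
This shows that $\nabla^2J_1$ and $\nabla^2J_2$ have absolute row sums $O(h)$ and $O(h^2)$. They are symmetric, so their operator norms obey the same bounds.

Hence $\nabla^2L\preceq-S+ChI\preceq-cI$ on $2\Theta$. Combining this with the optimality condition $\langle\nabla L(\tilde\theta),\theta'-\tilde\theta\rangle\le0$ gives the last claim. ∎

Let $\sigma_i=\|T[p_i]\|$, so that $\sigma_i\lesssim h$ and $\sum_i\sigma_i^2\lesssim\gamma^2$. The variable $\xi_i$ is centred, with variance $P_{ii}$ and $\|\xi_i\|_{L^q}\lesssim\sqrt h$. Its higher cumulants $\kappa_{k,i}=\sum_jb_{k,j}P_{ij}^k$ satisfy
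$$|\kappa_{3,i}|=|T[p_i,p_i,p_i]|\lesssim h\sigma_i,\qquad|\kappa_{4,i}|\lesssim h^3 .$$

We use the Appell polynomials of $\xi_i$:
$$A_{1,i}=\xi_i,\qquad A_{2,i}=\xi_i^2-P_{ii},\qquad A_{3,i}=\xi_i^3-3P_{ii}\xi_i-\kappa_{3,i},$$
$$A_{4,i}=\xi_i^4-6P_{ii}\xi_i^2-4\kappa_{3,i}\xi_i+3P_{ii}^2-\kappa_{4,i}.$$
Each has mean zero, and $dA_{k,i}/d\xi_i=kA_{k-1,i}$. So only the top derivative contributes in Lemma A.2. For deterministic $w$ this gives
$$\Big\|\sum_iw_iA_{k,i}\Big\|_{L^q}\lesssim\Big\|\sum_iw_iu_i^{\otimes k}\Big\|\lesssim h^{(k-1)/2}\|w\|. \tag{B.3}$$

Define
$$R_k=-\frac1{k!}\sum_ib_{k+1,i}A_{k,i}\,p_i\quad(k=2,3,4),\qquad Q=-\Sigma\big(MR_2+\tfrac12T[\Sigma M\Sigma]\big),$$
and set $R'=R_3+Q-\mathbf EQ$ and $R_0=R_2+R'$.

**Lemma B.2.** *For deterministic $v$ and fixed $q\ge2$, the following hold.*

*(i) $\|v^\top R_0\|_{L^q}\lesssim\sqrt h\|v\|$.*

*(ii) $\sum_i\|u_i^\top R_0\|_{L^q}^2\lesssim\gamma^2$ and $\sum_i\|u_i^\top R'\|_{L^q}^2\lesssim h\gamma^2$. In particular, $\|R_0\|=O_p(\gamma)$.*

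*(iii) $\|\mathbf EQ\|+\|R_4\|=O_p(h\gamma)$.*

*(iv) $\langle Z,R_0\rangle=o_p(\sqrt d)$.*

*Proof.* By (B.3),
$$\|v^\top R_k\|_{L^q}\lesssim\|T_{k+1}[\Sigma v]\|. \tag{B.4}$$

For a deterministic matrix $N$, consider the cubic polynomial
$$f_N=\langle NZ,R_2\rangle=-\tfrac12\big\langle T\circ(\Sigma N),\ Z\otimes(ZZ^\top-\Sigma)\big\rangle .$$
As a function of $Z$, it has $\mathbf E\nabla f_N=-T[\Sigma N\Sigma]$ and $\mathbf E\nabla^2f_N=0$. The tensor $\mathbf EZ^{\otimes3}=\sum_ib_{3,i}p_i^{\otimes3}$ has norm $O(\gamma)$. Lemmas A.1 and A.2 therefore give
$$\|f_N-\mathbf Ef_N\|_{L^q}\lesssim\sqrt h\|N\|,\qquad|\mathbf Ef_N|\lesssim\gamma\min\{\sqrt h\|N\|,\ \gamma\|N\|_{\rm op}\}. \tag{B.5}$$

With $N=T[\Sigma v]$ we have $v^\top Q=-f_N-\frac12\langle T[\Sigma N\Sigma],Z\rangle$. Hence
$$\|v^\top(Q-\mathbf EQ)\|_{L^q}\lesssim\sqrt h\|T[\Sigma v]\|,\qquad|v^\top\mathbf EQ|\lesssim h\gamma\|v\|. \tag{B.6}$$

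Part (i) follows from (B.4), (B.6) and Lemma A.1. For (ii), sum the squares of (B.4) and (B.6) over $v=u_i$, and use $\sum_i\|T_k[p_i]\|^2\lesssim\|T_k\|^2$ together with (B.1). The same summation gives $\mathbf E\|UR_4\|^2\lesssim h^2\gamma^2$. Since $U^\top U\succeq I/K$, the bounds on $\|R_0\|$ and $\|R_4\|$ follow. The bound on $\mathbf EQ$ is in (B.6).

For (iv) we treat the three parts of $R_0$ in turn. First, (B.5) gives
$$\langle Z,R_2\rangle=f_I=O_p(\sqrt{hd}+\gamma^2).$$

Second,
$$\langle Z,Q\rangle=-\langle T[Z,\Sigma Z],R_2\rangle-\tfrac12\langle T[\Sigma Z],\Sigma M\Sigma\rangle .$$
The vector $T[Z,\Sigma Z]$ has mean $T[\Sigma^2]$, whose norm is $O(\sqrt{hd})$. By Lemma A.2, applied to each coordinate, it is within $O_p(\gamma)$ of its mean. The norms of $R_2$, $M$ and $T[\Sigma Z]$ are $O_p(\gamma)$. Using (B.4) with $v=T[\Sigma^2]$, we get $\langle Z,Q\rangle=O_p(h\sqrt d+\gamma^2)$. Also $\langle Z,\mathbf EQ\rangle=O_p(h\gamma)$.

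Third, consider $f=\langle Z,R_3\rangle=-\frac16\sum_ib_{4,i}(p_i^\top Z)A_{3,i}$. For $l=1,2,3$, the following expectation is a joint cumulant:
$$\mathbf E[(p_i^\top Z)A_{l,i}]=\sum_jb_{l+1,j}(p_i^\top p_j)P_{ij}^l=O(h^l).$$
For $k=0,1,2$, the tensor $\mathbf E\nabla^kf$ is a constant multiple of $\sum_ib_{4,i}\mathbf E[(p_i^\top Z)A_{3-k,i}]u_i^{\otimes k}$. Its norm is $O(nh^3)$, $O(\sqrt nh^2)$ and $O(h\sqrt d)$ respectively. Further, $\mathbf E\nabla^3f=0$ and $\|\nabla^4f\|\lesssim\|T_4\|$. Lemma A.2 now gives $f=O_p(\gamma^2+h\sqrt d+\sqrt h\gamma)$.

All these bounds are $o_p(\sqrt d)$. ∎

**Lemma B.3.** $\|\tilde\theta-\theta-Z-R_0\|=O_p(h\gamma)=o_p(1)$.

*Proof.* Put $\zeta=UR_0$ and $\delta=\xi+\zeta$. With probability tending to one, both $\theta+Z$ and $\theta+Z+R_0$ lie in $2\Theta$, and we work on this event. There,
$$\nabla L(\theta+Z+R_0)=-SR_0-U^\top\rho, \tag{B.7}$$
where
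$$\rho_i=b'(\eta_i+\delta_i)-b_{1,i}-b_{2,i}\delta_i-\partial_i(J_1+J_2)(\eta+\delta).$$

Write $X_i\equiv Y_i$ if $\sum_i(X_i-Y_i)^2=O_p(h^2\gamma^2)$. Any term with $L^2$ norm $O(h^{5/2}+h\sigma_i)$ is $\equiv0$. By Lemma B.2 and Hölder's inequality, so are $\zeta_i^2$, $\xi_i^2\zeta_i$ and $\xi_iu_i^\top R'$, as well as their products with powers of $\xi_i$ and $\zeta_i$. Taylor's theorem therefore gives
$$b'(\eta_i+\delta_i)-b_{1,i}-b_{2,i}\delta_i\equiv\tfrac12b_{3,i}\xi_i^2+b_{3,i}\xi_iu_i^\top R_2+\tfrac16b_{4,i}\xi_i^3+\tfrac1{24}b_{5,i}\xi_i^4. \tag{B.8}$$

Since $\|\delta\|=O_p(\sqrt d)$ and $\|\zeta\|=O_p(\gamma)$, Lemma B.1 gives
$$\partial_iJ_2(\eta+\delta)\equiv\partial_iJ_2(\eta),\qquad\partial_iJ_1(\eta+\delta)\equiv\partial_iJ_1(\eta+\xi). \tag{B.9}$$

To expand the last quantity, let $\Lambda=S(\eta+\xi)-S$. The resolvent identity yields
$$P_{ii}(\eta+\xi)=P_{ii}-p_i^\top\Lambda p_i+O(\|\Lambda p_i\|^2).$$
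We have $\|\Lambda p_i\|^2\lesssim\|T[p_i]Z\|^2+\sum_jP_{ij}^2\xi_j^4$. The right side has $L^2$ norm $O(\sigma_i^2+h^3)$, so it is $\equiv0$.

Next put $l_i=p_i^\top Mp_i$, which satisfies $\|l_i\|_{L^q}\lesssim\sqrt h\sigma_i$. Then
$$p_i^\top\Lambda p_i=l_i+\tfrac12\mu_i+\tfrac12\sum_jb_{4,j}P_{ij}^2A_{2,j}+O\Big(\sum_jP_{ij}^2|\xi_j|^3\Big).$$
The last term has $L^2$ norm $O(h^{5/2})$. By (B.3) and Lemma A.1, the second moments of the third term sum over $i$ to $O(h\Phi)=O(h^2\gamma^2)$. Thus
$$P_{ii}(\eta+\xi)\equiv P_{ii}-l_i-\tfrac12\mu_i. \tag{B.10}$$
Because $\xi_il_i\equiv\xi_i\mu_i\equiv\xi_i^3P_{ii}\equiv0$, it follows that
$$\partial_iJ_1(\eta+\xi)\equiv\tfrac12\big(b_{3,i}+b_{4,i}\xi_i+\tfrac12b_{5,i}\xi_i^2\big)P_{ii}-\tfrac12b_{3,i}l_i-\tfrac14b_{3,i}\mu_i. \tag{B.11}$$

Now combine (B.2), (B.8), (B.9) and (B.11). The terms in $\mu_i$ cancel, and $J_2$ supplies the constant $3P_{ii}^2$ in $A_{4,i}$. Since $\kappa_{3,i}\equiv\kappa_{3,i}\xi_i\equiv\kappa_{4,i}\equiv0$, we find
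$$\rho_i\equiv\sum_{k=2}^4\frac{b_{k+1,i}}{k!}A_{k,i}+b_{3,i}\big(\xi_iu_i^\top R_2+\tfrac12l_i\big).$$

Hence $U^\top\rho=-S(R_2+R_3+R_4+Q)$, up to an error of norm $O_p(h\gamma)$. Up to the same error, the gradient (B.7) equals $S(R_4+\mathbf EQ)$. Lemmas B.2(iii) and B.1 complete the proof. ∎

**Lemma B.4.** *Let $V=\sum_{i\le n}\varepsilon_iv_i$, where the $\varepsilon_i$ are independent and centred, with uniformly bounded fourth moments. Suppose that the $v_i\in\mathbb R^d$ are deterministic, with $\max_i\|v_i\|^2\lesssim h$ and $\|\sum_iv_iv_i^\top\|_{\rm op}\lesssim1$, and that $\Omega=\operatorname{Var}V\succeq cI$. Then for every sequence $a\in\mathbb R^d$,*
$$\frac{\|V-a\|^2-\|a\|^2-\operatorname{tr}\Omega}{s}\Rightarrow N(0,1),\qquad\text{where }s^2=2\operatorname{tr}\Omega^2+4a^\top\Omega a\asymp d+\|a\|^2 .$$

*Proof.* Suppose first that the $\varepsilon_i$ are Gaussian. For $k\ge2$, the $k$th cumulant of the numerator is
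$$2^{k-1}(k-1)!\,(\operatorname{tr}\Omega^k+ka^\top\Omega^{k-1}a)=O(s^2).$$
The claim follows by the method of moments.

In general we use Lindeberg's replacement method for multilinear forms (Rotar', 1979). The diagonal part $\sum_i\|v_i\|^2(\varepsilon_i^2-\mathbf E\varepsilon_i^2)$ has variance $O(dh)=o(s^2)$. We discard it, both for the given variables and for Gaussian ones.

The remaining part is affine in each $\varepsilon_i$, with coefficient $2\sum_{j\ne i}v_i^\top v_j\varepsilon_j-2a^\top v_i$. This coefficient has $L^3$ norm $O(\sqrt h+|a^\top v_i|)$. Replace the $\varepsilon_i$ one at a time by Gaussian variables of the same variance. For a test function with bounded third derivative, the expectation changes in total by at most
$$Cs^{-3}\sum_i\big(h^{3/2}+|a^\top v_i|^3\big)\lesssim s^{-3}\sqrt h\,(d+\|a\|^3)\to0 .$$
This reduces the claim to the Gaussian case. ∎

**Lemma B.5.** $\|\hat S^{-1}-\Sigma\|_{\rm op}=o_p(1)$ *and* $\operatorname{tr}\hat S^{-1}-\operatorname{tr}\Sigma=o_p(\sqrt d)$.

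*Proof.* Keep the notation of Lemma B.3. We have $\mathbf E\max_i|\delta_i|^{10}\lesssim nh^5\to0$. By Lemma B.3, $\max_i|\hat w_i-b_{2,i}|=o_p(1)$, which proves the first claim.

By Lemmas B.1 and B.3 and by (B.10), the vector with entries $P_{ii}(U\tilde\theta)-P_{ii}$ has norm $O_p(\sqrt h\gamma)$. The same holds for the vectors with entries $\xi_i\zeta_i$, $\zeta_i^2$, $\delta_i^3-\xi_i^3$, $\delta_i^4$, $h\zeta_i$, $h\delta_i^2$ and $\kappa_{3,i}$. Taylor's theorem and Lemma B.3 therefore give
$$\hat w_i-b_{2,i}=b_{3,i}\delta_i+\tfrac12b_{4,i}A_{2,i}+\tfrac16b_{5,i}A_{3,i}+r_i,\qquad\|r\|=O_p(\sqrt h\gamma). \tag{B.12}$$

By Lemma A.1,
$$\|\hat S-S\|\le\|M\|+\sqrt h\,O_p(\gamma+\sqrt nh)=O_p(\gamma).$$
The resolvent identity then yields
$$\operatorname{tr}(\hat S^{-1}-\Sigma)=-\sum_i\|p_i\|^2(\hat w_i-b_{2,i})+O_p(\gamma^2).$$

Insert (B.12) into the sum. Its first term contributes $\langle T[\Sigma^2],Z+R_0\rangle=O_p(\sqrt{hd})$. By (B.3), the next two contribute $O_p(h\sqrt d)$. The last contributes $O_p(\sqrt nh\cdot\sqrt h\gamma)=O_p(\gamma^2)$. Each of these is $o_p(\sqrt d)$. ∎

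### B.2. Proofs of Main Results

**Proof of Theorem 2.2.** Take arbitrary sequences $\theta\in\Theta$ and $a\in\mathbb R^d$, and put $R=\tilde\theta-\theta-Z$. By Lemmas B.2 and B.3,
$$\|Z+R-a\|^2-\|Z-a\|^2=\|R\|^2+2\langle Z,R\rangle-2\langle a,R\rangle=o_p(\sqrt d+\|a\|).$$

Apply Lemma B.4 with $v_i=p_i$, first to the $\epsilon_i$ and then to Gaussian variables with the same variances. It shows that $\|\tilde\theta-\theta-a\|^2$ and $\|G_\beta-a\|^2$ are asymptotically standard normal under the same centring and scaling. By Pólya's theorem, their Kolmogorov distance tends to zero. The sequences were arbitrary, so $\Delta_n(\tilde\beta_n)\to0$. ∎

**Proof of Remark 2.1.** By (B.2) and strong concavity, deleting $J_2$ moves the maximizer over $2\Theta$ by $O(\sqrt nh^2)$. Deleting both penalties moves it by $O(\sqrt nh)$. These shifts are $o(1)$ when $d=o(n^{3/4})$ and $d=o(n^{1/2})$ respectively, so the preceding proof applies.

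In the second case, $\Gamma_n=o(\sqrt d)$ holds by Theorem 2.1(a). The constrained maximizer is also interior with probability tending to one, and it then equals the MLE by concavity. ∎

**Proof of Theorem 2.3.** By Lemma B.5, there is a deterministic sequence $\varepsilon_n\to0$ such that, with probability tending to one,
$$\|\hat S^{-1}-\Sigma\|_{\rm op}\le\varepsilon_n,\qquad|\operatorname{tr}(\hat S^{-1}-\Sigma)|\le\varepsilon_n\sqrt d .$$

Take any sequence of data sets satisfying these bounds and any sequence of centres. Lemma B.4 applies to $Z^*$ with $v_i=\hat w_i^{1/2}\hat S^{-1}u_i$ and $\Omega=\hat S^{-1}$. The two bounds allow us to replace $\Omega$ by $\Sigma$ in the centring and scaling. Pólya's theorem and Theorem 2.2 now give the first assertion.

Taking $a=0$ shows that $(\hat q^2-\operatorname{tr}\Sigma)/(2\operatorname{tr}\Sigma^2)^{1/2}$ converges in probability to the standard normal $(1-\alpha)$-quantile. The same standardization of $\|\tilde\theta-\theta\|^2$ is asymptotically standard normal. This proves the coverage statement. ∎

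**Proof of Proposition 3.1.** Let $z_1,\dots,z_{n_0}$ be the sign vectors. Each has $\|z_k\|^2=d$.

By Theorem 4.6.1 of Vershynin (2018), the singular values of a $k\times d$ random sign matrix lie within $C(\sqrt d+t)$ of $\sqrt k$ with probability at least $1-2e^{-t^2}$. Hence, for a fixed index set $I$ with $|I|\ge n_0/2$, the eigenvalues of $\sum_{k\in I}z_kz_k^\top$ lie in $[n_0/4,2n_0]$, except with probability $2e^{-cn_0}$. For a small absolute constant $\varepsilon>0$, a union bound makes this hold for all $I$ with $|I|\ge(1-\varepsilon)n_0$, with probability tending to one. This gives (C.2).

On the same event, $\|\beta\|\le2$ implies $\sum_k(z_k^\top\beta)^2\le8n_0$. So at least $(1-\varepsilon)n_0$ indices satisfy $|z_k^\top\beta|\le(8/\varepsilon)^{1/2}$. The function $b''$ is bounded away from zero on that range, which gives (C.3).

Pairs of identical rows give $\Phi\ge nmh^4$. The lower bound on $\Gamma_n$ then follows from Lemma A.3(i).

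For the upper bound, use $\Gamma_n\lesssim m^2n^{-3}\sum_{k,l}|z_k^\top z_l|^3$. The diagonal terms contribute $md^3/n^2$. By Khintchine's inequality, the remaining terms have total expectation $O(d^{3/2}/n)=O(\sqrt h\cdot d/\sqrt n)$. Markov's inequality completes the proof. ∎
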